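# A Short Polyhedral Analysis of Cover and Reverse Cover Inequalities for Big-Bucket Lot-Sizing: Zero Setup Case

Claude

*Autonomous unpublished manuscript*

Doostmohammadi and Akartunalı introduced cover and reverse cover inequalities, with item and period extensions, for a two-period relaxation of big-bucket lot-sizing with zero setup times and unit production times. We give a short, self-contained proof of their validity and facet results. One counting argument proves the validity of all the single-period families, and one substitution carries them to two periods. A single formula for tight points proves all four facet results for the single-period relaxation. The facet results need two conditions that the original statements leave out: demands in the cover must be positive, and the production bound of each item added to the cover must exceed its setup coefficient. We show that both conditions are necessary.

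**Key words:** Lot-Sizing; Flow Covers; Valid Inequalities; Facets.

**Mathematics Subject Classification (2000):** 90B30; 90C11; 90C57.

---

## 1. Introduction

In a big-bucket lot-sizing problem, several items compete for the capacity of a machine in every period. Doostmohammadi and Akartunalı [3] derived cutting planes for this problem from a two-period relaxation $X^{2PL}$ and a single-period relaxation $PIR_1$. Their main result has three parts:

- six families of inequalities are valid for $PIR_1$ (Propositions 3.4, 3.6, 3.8, 3.10, 3.12 and 3.13 of [3]);
- four of them define facets under explicit conditions (Propositions 3.5, 3.7, 3.9 and 3.11 of [3]);
- all six, and their period extensions, are valid for $X^{2PL}$ (Section 4 of [3]).

The proof in [3] writes out eight separate validity calculations and lists 27 families of tight points, whose affine independence is left to the reader. We replace these by (i) one validity argument, (ii) one facet argument based on a single formula for tight points, and (iii) one substitution for the second period. No earlier polyhedral result is used.

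Read literally, the facet statements of [3] fail in two degenerate situations: a zero demand in the cover, and a small production bound on an added item. Our facet criterion is necessary and sufficient, so it proves those statements in every instance in which they are true.

### 1.1 A Formulation for the Zero Setup Case

Let $I=\{1,\dots,NI\}$ be the set of items. With one machine, zero setup times and unit production times, the production, setup and inventory variables $x_t^i$, $y_t^i$, $s_t^i$ satisfy

$$x_t^i+s_{t-1}^i-s_t^i=d_t^i,\qquad \sum_{i\in I}x_t^i\le C_t,\qquad x_t^i\le M_t^iy_t^i,\qquad x,s\ge0,\quad y\text{ binary}.$$

Here $d_t^i$ is a demand and $C_t$ is a capacity. The bound $M_t^i$ is usually the smaller of the capacity and the remaining demand, but we only assume that it is positive.

### 1.2 Literature Review

The two-period relaxation is due to Akartunalı, Fragkos, Miller and Wu [1]. Single-period relaxations with setup times were studied by Miller, Nemhauser and Savelsbergh [6]. The closest work to ours is the preprint [3], whose numbering we use. Its journal version [4] places some lengthy proofs in an online supplement. We have not examined the proofs of that version, so our comparisons refer to [3].

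The inequalities descend from the flow cover inequalities of Padberg, Van Roy and Wolsey [8]. Atamtürk, Nemhauser and Savelsbergh [2] studied related inequalities for additive variable upper bounds. The two-case count in our validity proof is the standard one for extended flow covers, and it also drives the calculations in [3]. Viewing such inequalities as bounds on the maximum flow through a set of open arcs goes back at least to Wolsey [9]; see also the knapsack viewpoint of Marchand and Wolsey [5]. For facets we use the textbook indirect method [7], with setup patterns of the kind that occur in [3]. Our contribution is the reduction of all cases to one short argument, together with the exact facet conditions.

Section 2 recalls $X^{2PL}$. Section 3 treats validity and facets for $PIR_1$, Section 4 returns to two periods, and Section 5 concludes.

## 2. A Two-Period Relaxation: $X^{2PL}$

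Given $\widetilde C_t>0$, $\widetilde M_t^i>0$ and cumulative demands $\widetilde d_t^i\ge0$, the set $X^{2PL}$ consists of the points with $x,s\ge0$ and $y$ binary that satisfy, for $i\in I$ and $t=1,2$,

$$x_t^i\le\widetilde M_t^iy_t^i,\qquad \sum_{h\in I}x_t^h\le\widetilde C_t, \tag{1}$$

$$x_t^i\le\widetilde d_t^iy_t^i+s^i, \tag{2}$$

$$x_1^i+x_2^i\le\widetilde d_1^iy_1^i+\widetilde d_2^iy_2^i+s^i, \tag{3}$$

$$x_1^i+x_2^i\le\widetilde d_1^i+s^i. \tag{4}$$

Throughout, we write $v(U)=\sum_{i\in U}v^i$ and $(b)^+=\max\{b,0\}$. We abbreviate $U\setminus\{i\}$ to $U-i$ and $U\cup\{i\}$ to $U+i$.

## 3. Polyhedral Analysis of the Single-Period Relaxation

Keeping (1) and (2) for one period, and dropping the period index and the tildes, gives

$$PIR_1=\Big\{(x,y,s)\in\mathbb R_+^{I}\times\{0,1\}^{I}\times\mathbb R_+^{I}:\ x(I)\le C,\ \ x^i\le M^iy^i,\ \ x^i\le d^iy^i+s^i\ \ \forall i\in I\Big\}.$$

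Its convex hull is full-dimensional. Indeed, $PIR_1$ contains the origin, the unit vectors of the $y$ and $s$ variables, and for each $i$ the point with $y^i=1$, $x^i=s^i=\min\{M^i,C\}$ and all other entries zero.

**Definition 3.1** *Let $(S,T,K,R)$ be a partition of $I$, with empty parts allowed, and put $A=S\cup T$. Define*

$$u^i=\begin{cases}d^i&i\in S,\\ M^i&i\in T\cup K,\\ 0&i\in R,\end{cases}\qquad\qquad \lambda=u(A)-C.$$

*The partition is* admissible *if $\lambda\ge0$. In that case $A\ne\emptyset$.*

We fix an admissible partition, put $\Phi=x(A\cup K)-s(S)$, and study the inequality

$$\Phi+\sum_{i\in A}\alpha^i(1-y^i)-\sum_{k\in K}\beta^ky^k\le C. \tag{5}$$

### 3.1 Validity and Facet-Defining Conditions

**Proposition 3.1** *Inequality (5) is valid for $PIR_1$ if, for all $i\in A$ and $k\in K$,*

$$0\le\alpha^i\le(u^i-\lambda)^+,\qquad \beta^k\ge u^k-\lambda,\qquad \beta^k\ge\alpha^i.$$

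**Proof.** Take $(x,y,s)\in PIR_1$ and let $Y=\{i:y^i=1\}$. The capacity constraint gives $\Phi\le C$. Adding $x^i-s^i\le u^iy^i$ over $S$ and $x^i\le u^iy^i$ over $T\cup K$ gives $\Phi\le u(Y)$.

Let $B=\{i\in A\setminus Y:\alpha^i>0\}$ and $Q=K\cap Y$. We must show that $\Phi\le C-\alpha(B)+\beta(Q)$.

If $|B|\le|Q|$, then $\alpha(B)\le\beta(Q)$, and $\Phi\le C$ suffices. If $|B|>|Q|$, we use $u^i\ge\alpha^i+\lambda$ on $B$ and $u^k\le\beta^k+\lambda$ on $Q$:

$$\Phi\le u(A)-u(B)+u(Q)\le C-\alpha(B)+\beta(Q)+\big(1-|B|+|Q|\big)\lambda.$$

The last term is nonpositive. □

Next, we determine when (5) defines a facet, for the coefficients that occur in the facet results of [3].

**Proposition 3.2** *Suppose that $|A|\ge2$, $\lambda>0$ and $\delta:=\max_{i\in A}u^i-\lambda>0$, and that $M^k\le\lambda+\delta$ for all $k\in K$. Take $\alpha^i=(u^i-\lambda)^+$ and $\beta^k=\delta$. Then (5) is valid, and it defines a facet of $conv(PIR_1)$ if the following conditions hold:*

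- **(F1)** *$0<d^i<M^i$ for every $i\in S$;*
- **(F2)** *for every $i\in S$, some $h\in A-i$ has $u^h>\lambda$;*
- **(F3)** *$M^k>\delta$ for every $k\in K$.*

**Proof.** Validity follows from Proposition 3.1. Choose $j\in A$ with $u^j=\lambda+\delta$, so that $\alpha^j=\delta$. For $Y\subseteq I$ with $u(Y)>0$, let $z(Y)$ be the point in which $y$ is the incidence vector of $Y$ and

$$x^i=\min\Big\{1,\frac{C}{u(Y)}\Big\}\,u^iy^i,\qquad s^i=\begin{cases}0&i\in S,\\ M^i&i\notin S.\end{cases}$$

This point is feasible, because $u\le M$ by (F1) and $u=d$ on $S$. It has $\Phi=x(I)=\min\{C,u(Y)\}$.

Each set $Y$ in the table below meets $A$, so $u(Y)>0$ by (F1). The last two columns add up to $C$, so $z(Y)$ is tight for (5). The third row uses (F3).

| $Y$ | $u(Y)$ | $\Phi$ | $\alpha(A\setminus Y)-\beta(K\cap Y)$ |
|---|---|---|---|
| $A$ | $C+\lambda>C$ | $C$ | $0$ |
| $A-i,\ \ i\in A$ | $C+\lambda-u^i$ | $C-\alpha^i$ | $\alpha^i$ |
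| $A-j+k,\ \ k\in K$ | $C-\delta+M^k>C$ | $C$ | $0$ |
| $A-j+r,\ \ r\in R$ | $C-\delta$ | $C-\delta$ | $\delta$ |

Let $a\cdot x+b\cdot y+c\cdot s=e$ hold at all tight points of $PIR_1$. Fix $\ell\in A-j$. After subtracting a multiple of (5), taken as an equation, we may assume that $a^\ell=0$. We show that all the other coefficients vanish. Each move below is by a small positive amount, changes neither $\Phi$ nor $y$, and preserves feasibility.

1. For $i\notin S$, increase $s^i$ at $z(A)$. Hence $c^i=0$.
2. For $r\in R$, the point $z(A-j+r)$ has spare capacity $\delta$, with $x^r=0$ and $s^r=M^r$. Increase $x^r$. Hence $a^r=0$.
3. For $i\in(A\cup K)-\ell$, take $Y=A$ if $i\in A$, and $Y=A-j+i$ if $i\in K$. Then $i,\ell\in Y$ and $u(Y)>C$, so $z(Y)$ has $x^\ell>0$ and $x^i<u^i$. Shift production from $\ell$ to $i$. Hence $a^i=a^\ell=0$.
4. For $i\in S$, take $h$ as in (F2). The point $z(A-h)$ has spare capacity $u^h-\lambda$, with $x^i=d^i<M^i$. Increase $x^i$ and $s^i$ equally. Hence $c^i=-a^i=0$.

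The equation now reads $b(Y)=e$ for every $Y$ in the table. Comparing $A$ with $A-i$ gives $b^i=0$ for $i\in A$. Comparing $A$ with $A-j+i$ then gives $b^i=0$ for $i\notin A$, and so $e=0$.

Thus every equation satisfied by the tight points is a multiple of (5). Hence (5) defines a facet. □

The converse is not needed to derive the results of [3], but it shows that our conditions cannot be weakened.

**Proposition 3.3** *In the setting of Proposition 3.2, inequality (5) does not define a facet if any of (F1)–(F3) fails.*

**Proof.** Let $j$ be as above. Since $conv(PIR_1)$ is full-dimensional and (5) involves $x^j$, it suffices to find a nontrivial equation, not involving $x^j$, that holds at all tight points.

Suppose that $d^i=0$ for some $i\in S$, or that $M^k\le\delta$ for some $k\in K$. Moving this item to $R$ changes neither $\lambda$ nor $\delta$, and gives an inequality that is valid by Proposition 3.1. Inequality (5) is the sum of that inequality and the valid inequality $x^i-s^i\le0$, or $x^k-\delta y^k\le0$, respectively. So all tight points satisfy $x^i=s^i$, or $x^k=\delta y^k$, respectively.

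Now suppose that some $i\in S$ has $d^i\ge M^i$ or violates (F2). We claim that $s^i=0$ at every tight point. If $d^i\ge M^i$ or $y^i=0$, resetting $s^i$ to zero preserves feasibility, so the validity of (5) forces $s^i=0$. Otherwise $y^i=1$ and $\alpha^h=0$ for all $h\in A-i$. The left-hand side of (5) is then at most $C-s^i$, and again $s^i=0$. □

### 3.2 Cover and Reverse Cover Inequalities

We now read off the results of [3]. A set $S$ is a *cover* if $d(S)>C$, and a *reverse cover* if $S\ne\emptyset$ and $d(S)<C$. For a reverse cover, our $T$ and $\lambda$ are called $T'$ and $\xi$ in [3]. Put $\bar d=\max_{i\in A}d^i$ and $\bar u=\max_{i\in A}u^i$.

The six families of [3] are the instances of (5) in the table below. Each row contains two families: the basic one, with $K=\emptyset$, and the *item-extended* one.

| Family, with its numbers in [3] | Sets | $\alpha^i$ | $\beta^k$ | Required for the item extension |
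|---|---|---|---|---|
| Cover, (14) and (15) | $S$ a cover, $T=\emptyset$ | $(d^i-\lambda)^+$ | $\max\{d^k,\bar d\}-\lambda$ | $\bar d\ge\lambda$ and $M^k\le\max\{d^k,\bar d\}$ on $K$ |
| Reverse cover, (16) and (17) | $S$ a reverse cover | $(u^i-\lambda)^+$ | $\max\{M^k,\bar u\}-\lambda$ | $\bar u\ge\lambda$ |
| Type 2, (18) and (19) | $S$ a reverse cover, $d\le M$ on $T$ | $(d^i-\lambda)^+$ | $\max\{d^k,\bar d\}-\lambda$ | $\bar d\ge\lambda$ and $M^k\le\max\{d^k,\bar d\}$ on $K$ |

**Corollary 3.1** *All six families are valid for $PIR_1$.*

**Proof.** In each row $\alpha^i=(w^i-\lambda)^+$, where $w$ is $d$ or $u$, and $w\le u$ on $A$. Moreover, $\beta^k+\lambda$ is at least each of $M^k$, $\lambda$ and $\max_{i\in A}w^i$. So Proposition 3.1 applies. □

**Corollary 3.2** *Assume that $0<d^i<M^i$ for all $i\in S$.*

1. *A basic or item-extended cover inequality defines a facet of $conv(PIR_1)$ if at least two items $i\in S$ have $d^i>\lambda$, and every $k\in K$ has $d^k\le\bar d$ and $M^k>\bar d-\lambda$.*
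2. *A basic or item-extended reverse cover inequality defines a facet of $conv(PIR_1)$ if $\lambda>0$, some $h\in T$ has $M^h>\lambda$, and every $k\in K$ has $\bar u-\lambda<M^k\le\bar u$.*

**Proof.** In both cases $|A|\ge2$, $\lambda>0$, $\delta>0$, $\alpha^i=(u^i-\lambda)^+$, $\beta^k=\delta$ and $\delta<M^k\le\lambda+\delta$. Condition (F2) follows from the two items with $d^i>\lambda$ in the first case, and from $h\in T$ in the second. So Proposition 3.2 applies. □

Corollary 3.2 gives Propositions 3.5, 3.7, 3.9 and 3.11 of [3], with two adjustments.

First, [3] does not state that $d^i>0$ on $S$. By Proposition 3.3, all four conclusions are false without this condition.

Second, Proposition 3.7 of [3] asks for $d^k>\bar d-\lambda$ where we ask for $M^k>\bar d-\lambda$. With the usual production bounds we have $M^k\ge\min\{d^k,C\}$. The condition of [3] then implies ours, since $C=\delta+d(S-j)>\delta=\bar d-\lambda$. For arbitrary bounds, Proposition 3.3 shows that the conclusion is false whenever our condition fails.

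**Example.** Take the data $C=14$, $M=(14,10,11)$ and $d=(10,6,8)$ from [3]. The cover $S=\{1,3\}$ with $K=\{2\}$ has $\lambda=4$ and $\delta=6$, and it gives

$$x^1+x^2+x^3-s^1-s^3+6(1-y^1)+4(1-y^3)-6y^2\le14.$$

This defines a facet by Corollary 3.2, although $d^2>\delta$ fails. If instead $d^2=7$ and $M^2=5$, the hypotheses of Proposition 3.7 of [3] hold. The inequality is then the sum of the cover inequality for $S$ and the valid inequality $x^2\le6y^2$, so it does not define a facet. □

## 4. Valid Inequalities in the Original Space of $X^{2PL}$

The second period can be absorbed into the inventory variable.

**Proposition 4.1** *Let $\{t,t'\}=\{1,2\}$, $L\subseteq I$ and $(x,y,s)\in X^{2PL}$. Define*

$$\sigma^i=\begin{cases}s^i+\widetilde d_{t'}^iy_{t'}^i-x_{t'}^i&i\in L,\\ s^i&i\notin L.\end{cases}$$

*Then $(x_t,y_t,\sigma)$ belongs to the set $PIR_1$ with data $(\widetilde C_t,\widetilde M_t,\widetilde d_t)$.*

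**Proof.** For $i\in L$, the condition $\sigma^i\ge0$ is (2) for period $t'$, and the condition $x_t^i\le\widetilde d_t^iy_t^i+\sigma^i$ is (3). All the other constraints are unchanged. □

**Corollary 4.1** *Let the partition and the coefficients satisfy the hypotheses of Proposition 3.1 for the data of period $t$, and let $L\subseteq S$. Then the following inequality is valid for $X^{2PL}$:*

$$x_t(A\cup K)-s(S)+\sum_{i\in A}\alpha^i(1-y_t^i)-\sum_{k\in K}\beta^ky_t^k+\sum_{i\in L}\big(x_{t'}^i-\widetilde d_{t'}^iy_{t'}^i\big)\le\widetilde C_t. \tag{6}$$

**Proof.** Apply (5) to the point $(x_t,y_t,\sigma)$. □

Now insert the six families of Section 3.2 into (6). With $L=\emptyset$ we obtain inequalities (20), (22), (24), (26), (28) and (30) of [3], which are its Corollaries 4.1–4.6. With arbitrary $L\subseteq S$ we obtain the period extensions (21), (23), (25), (27), (29) and (31) of [3], which are its Propositions 4.1–4.6. In (27) of [3], the production terms indexed by $L$ are misprinted as $x_t^i$. We read them as $x_{t'}^i$, as in the other five extensions.

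## 5. Conclusions

In the zero setup case, the cover, reverse cover and type 2 inequalities of [3] are instances of the single inequality (5). Their validity rests on the bound $\Phi\le\min\{C,u(Y)\}$. The facet results follow by attaining this bound on $NI+1$ setup patterns and perturbing the resulting points, and the conditions obtained are exact in the setting of Proposition 3.2.

Proposition 4.1 extends every valid inequality of $PIR_1$ to $X^{2PL}$, including families not considered here. We have not addressed when the extensions define facets of $conv(X^{2PL})$, nor the case of nonzero setup times.
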